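# Budgeted Bandits in Ordered Action Spaces: Optimal Regret without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budgeted bandit problem, each pull yields a random reward and a random cost, and the learner stops when a budget $B$ is spent. Algorithms for large or continuous action spaces usually assume that similar actions have similar outcomes. In bidding, a more reliable fact is that a larger action earns more and costs more. We study this assumption alone and determine the minimax regret, up to constant factors, on every partially ordered action space. It is $\Theta(B/\kappa)$, where $\kappa$ is the least $k$ with $k^2\mathcal E_k\ge B$, and $\mathcal E_k$ is the logarithm of the number of action sets containing no chain of $k+1$ elements. For $N$ ordered bids the regret is $O(B^{2/3}\ln^{1/3}N)$, so the Lipschitz exponent is attained without continuity. We also obtain the exact rates for monotone Hölder problems on $[0,1]^d$, and an instance-dependent bound on $[0,1]$ that requires no knowledge of smoothness.

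## 1 Introduction

A Multi–Armed Bandit (MAB) learner repeatedly chooses an arm and sees only the outcome of that arm. In the Budgeted MAB [7, 20], the outcome includes a cost, and play ends when the costs exceed a budget. The best arm is then essentially the one with the largest ratio of expected reward to expected cost.

Trovò, Paladino, Restelli and Gatti [18] introduced the Budgeted Continuous–Armed Bandit (BCAB), motivated by bidding in sponsored search. They assume that the reward and cost curves are Lipschitz with known constants. The ratio is then Lipschitz too, and their B–Zoom algorithm has regret $\tilde O(B^{2/3})$ on $[0,1]$ in the worst case.

In an auction, however, both curves jump at any bid that a competitor uses with positive probability. What remains true is that both curves are nondecreasing. This leaves the ratio very irregular. If the reward jumps just before the cost does, the ratio can be constant except at a single bid, and its values elsewhere say nothing about that bid. Yet the reward and the cost, observed separately, reveal on which side of the jump we are. We determine how much this information is worth.

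**Related works** With $N$ unstructured arms, the optimal regret is $\tilde\Theta(\sqrt{NB})$ [2]. For $\alpha$–Hölder rewards on $[0,1]^d$, the optimal regret exponent is $(D+1)/(D+2)$ with $D=d/\alpha$ [11, 13]. Instance-dependent refinements appear in [13, 16], and with a budget in [18]. In general, adapting to unknown smoothness has a polynomial cost [9, 15].

Continuity can be avoided in posted pricing [12] and for piecewise linear rewards [1], where a single unknown monotone curve is multiplied by a known function. For specific auction formats, [19] obtains a logarithmic dependence on the resolution of the bids, and [5] shows that arbitrarily narrow optima can prevent learning. Here both curves are unknown, no format is assumed, and the order may be partial.

Several of our tools have a history. Weighted-median search with noise goes back to [4], and its version for monotone means is studied in [6, 10]. Linial and Saks [14] identify an order ideal with a number of noiseless queries logarithmic in the number of ideals. These works concern identification rather than regret. Leaving an arm when its record falls below a target is familiar from [3], and bisection on the target value is used in [17]. Our lower bound passes from global to local entropy in the spirit of [21].

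**Original contributions** Theorem 1 gives the minimax regret on every ordered action space, with no logarithmic gap. To the best of our knowledge, it is new even for a total order. Theorem 2 shows that monotonicity lowers the Hölder dimension $d/\alpha$ to $1+(d-1)/\alpha$, so that on a line the regret exponent is $2/3$ for every $\alpha\in(0,1)$. Theorem 3 extends the instance-dependent guarantee of B–Zoom to discontinuous monotone curves. As in [18], we treat the minimum expected cost as a constant.

## 2 Problem formulation

Let $(\mathcal A,\preceq)$ be a partially ordered set of at least two arms. Pulling $x_t$ at round $t$ produces a fresh sample $(r_t,c_t)\in[0,1]^2$ from an unknown distribution depending on $x_t$. Its two components may be correlated. Their means are $\mu_r(x_t)$ and $\mu_c(x_t)\ge\lambda$, where $\lambda\in(0,1/4]$ is known. The instance is *monotone* if $x\preceq y$ implies $\mu_r(x)\le\mu_r(y)$ and $\mu_c(x)\le\mu_c(y)$.

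Let $\tau$ be the first round at which the total cost exceeds $B$. The profit is $P=\sum_{t<\tau}r_t$. The regret is $\mathcal R(B)=\mathcal R^*(B)-\mathbb E[P]$, where $\mathcal R^*(B)$ is the optimal expected profit when the distributions are known. The minimax regret $\mathcal M(\mathcal A,B)$ is the infimum over policies of the supremum of $\mathcal R(B)$ over monotone instances.

Define the optimal ratio and the gap of an arm by
$$\rho^*=\sup_x\frac{\mu_r(x)}{\mu_c(x)}\le\frac1\lambda,\qquad \Delta(x)=\rho^*\mu_c(x)-\mu_r(x)\ge0 .$$
The following fact is standard (see, e.g., [20]).

**Lemma 1.** *Every policy satisfies*
$$\rho^*B-1\le\mathbb E[P]+\mathbb E\sum_{t\le\tau}\Delta(x_t)\le\rho^*(B+1).$$
*Hence $\mathcal R(B)$ differs from $\mathbb E\sum_{t\le\tau}\Delta(x_t)$ by at most $\rho^*+1$.*

*Proof.* The total cost at round $\tau$ lies in $(B,B+1]$. Optional stopping gives $\mathbb E\tau\le(B+1)/\lambda$ and $\mathbb E\sum_{t\le\tau}(r_t+\Delta(x_t))=\rho^*\,\mathbb E\sum_{t\le\tau}c_t$. This proves the display. Since $\inf_x\Delta(x)=0$, the same two bounds hold for $\mathcal R^*(B)$. □

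We call $s_t=(r_t+c_t)/2$ the *signal*, and we denote its mean by $g=(\mu_r+\mu_c)/2$. In a monotone instance $g$ is nondecreasing, and
$$|\Delta(x)-\Delta(y)|\le\frac2\lambda\,|g(x)-g(y)|\qquad\text{for comparable }x,y. \tag{1}$$
Thus, along a chain, the gap is Lipschitz in a coordinate that is unknown but observable.

## 3 The proposed method

Our algorithm, B–Scout, discretizes the values of $g$ and searches for arms that realize them. We first describe it, and then prove that its regret is optimal.

### 3.1 The B–Scout algorithm

**Definition 1.** *A $k$–family is a finite subset of $\mathcal A$ containing no chain of $k+1$ elements. Let $\mathcal F_k$ be the collection of all $k$–families, and let*
$$\mathcal E_k=\ln|\mathcal F_k|,\qquad \kappa=\min\{k\ge1: k^2\mathcal E_k\ge B\}.$$

Note that $\mathcal E_k\ge\ln3>1$. If $\kappa=1$, as happens for every infinite $\mathcal A$, any policy attains the upper bound of Theorem 1. We therefore describe the algorithm for finite $\mathcal A$ and $\kappa\ge2$.

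Let $w_k$ be the largest size of a $k$–family. Subsets of $k$–families are $k$–families, so $2^{w_k}\le|\mathcal F_k|$. The Greene–Kleitman theorem [8] states that $\mathcal A$ has a partition into chains $\Gamma$ with
$$\sum_\Gamma\min\{|\Gamma|,k\}=w_k. \tag{2}$$

**Scouts.** A scout at scale $k$ is given a chain $\Gamma=\{a_1\prec\dots\prec a_p\}$ and a level $u\in[0,1]$. It searches for the *true cut* $|\{a\in\Gamma:g(a)\le u\}|$. It uses a finite set $\mathcal H$ of weighted hypotheses, each $f\in\mathcal H$ predicting a cut $z_f\in\{0,\dots,p\}$.

To *test* an arm, the scout pulls it until the sum of $s_t-u$ over this test has absolute value at least $k$. The result is *high* if the sum is positive and *low* otherwise. The scout repeats the following step.

1. Choose $z$ such that each of $\{f:z_f<z\}$ and $\{f:z_f>z\}$ has at most half of the total weight.
2. If $z\ge1$, test $a_z$. If the result is high, vote for $\{f:z_f<z\}$ and end the step.
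3. If $z<p$, test $a_{z+1}$. If the result is low, vote for $\{f:z_f>z\}$.

A *vote* multiplies the weights in the chosen set by $3/2$ and all other weights by $1/2$. A step completed without a vote is a *tie*.

**Passes.** The procedure $\mathrm{Pass}(k,\rho,Q)$ tries to spend $Q$ while earning $\rho$ per unit of cost. Take a partition satisfying (2), and call a chain *long* if it has more than $k$ arms. Each long chain gets $k$ scouts, with levels $u_\ell=(\ell-\frac12)/k$ for $\ell=1,\dots,k$. Every other arm gets a trivial scout, which only pulls that arm and never votes. There are $w_k$ scouts in all.

Let $\mathcal H$ consist of the nondecreasing maps from the union of the long chains to $\{0,\dots,k\}$. For the scout $(\Gamma,u_\ell)$, set $z_f=|\{a\in\Gamma:f(a)<\ell\}|$. The hypothesis $f^*(x)=|\{\ell:u_\ell<g(x)\}|$ predicts every true cut. The weights start at one and are shared by all scouts of the pass, so that what is learned on one chain is reused on the others.

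The scouts run one after another. A scout that has cast $v$ votes has the *account*
$$\frac{14k}{\lambda}(v+1)+\sum_{\text{its pulls}}(r_t-\rho c_t),$$
and it is dismissed as soon as its account is negative. The pass ends with *success* as soon as its total cost exceeds $Q$. It ends with *failure* if all scouts are dismissed before that.

> **Algorithm 1: B–Scout**
>
> Set $k=\kappa-1$, $\eta=1350/(\lambda^2k)$, $J=\lfloor\log_{4/3}k\rfloor$ and $\hat\rho=0$.
>
> **For** $i=J,J-1,\dots,1$:
> - Set $k_i=\lceil(3/4)^ik\rceil$, $\eta_i=(4/3)^i\eta$ and $Q_i=4(9/16)^iB$.
> - Run $\mathrm{Pass}(k_i,\hat\rho,Q_i)$ afresh $2i+1$ times.
> - Add $\eta_i/2$ to $\hat\rho$ if most runs succeed, and subtract it otherwise. Clip $\hat\rho$ to $[0,1/\lambda]$.
>
> **For** $j=0,1,\dots$: run $\mathrm{Pass}(k,(\hat\rho-j\eta)_+,B)$, until one run succeeds.

Actual play stops at round $\tau$, which comes no later than the final success. Since gaps are nonnegative, we may bound their sum over the complete execution.

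### 3.2 Theoretical analysis

**Theorem 1.** *There are absolute constants $c_0,C_0,B_0>0$ such that, for every ordered action space and every $B\ge B_0$,*
$$c_0\,\frac B\kappa\;\le\;\mathcal M(\mathcal A,B)\;\le\;\frac{C_0}{\lambda^2}\,\frac B\kappa .$$
*For $\kappa\ge2$, the upper bound is attained by B–Scout.*

*Proof.* We divide the proof into five steps. The first three analyze a scout, a pass and the whole algorithm. The last two prove the lower bound.

**Step 1.** The *noise* $M$ of a test is the sum of $s_t-g(x_t)$ over its pulls so far. After $n$ pulls of a scout, let $b$ be the number of tests it has begun, let $v$ be the number of its votes, and put
$$Y_n=\sum_{\text{tests begun}}(|M|-k/4)_+ .$$

**Lemma 2.** *A nontrivial scout has the following properties.*

1. *Its first $n$ pulls satisfy $\sum|g(x_t)-u|\le3kb+Y_n$.*
2. *If some arm of its chain has $|g-u|\le1/(2k)$, then $b\le2(v+1)+8Y_n/k+2n/k^2$.*
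3. *For $a\ge0$, $\ \mathbb P(\exists n:Y_n>2n/k+ak)\le2e^{-4-16a}$.*

*Proof.* A test with $m$ pulls of $x$ has running sum $m(g(x)-u)+M$, of absolute value at most $k+1\le2k$. Hence $m|g(x)-u|\le3k+(|M|-k/4)_+$. Summing over tests gives the first claim.

At most $4Y_n/k$ ties contain a test with $|M|\ge k/2$. In any other tie, each test has $m|g(x)-u|>k/2$ and reports the correct sign. So $g(a_z)<u<g(a_{z+1})$, omitting an arm that does not exist. The arm in the hypothesis lies on one side of this cut. By monotonicity, one of the tested arms has $|g-u|\le1/(2k)$, and its test took more than $k^2$ pulls. There are thus at most $4Y_n/k+n/k^2$ ties. Each step has at most two tests and at most one step is unfinished, which gives the second claim.

Let $\theta=16/k$. By Hoeffding's lemma,
$$Z_n=e^{-\theta^2n/8}\prod_{\text{tests begun}}\cosh(\theta M)$$
is a nonnegative supermartingale with $Z_0=1$. Every factor in the product is at least one, and a factor with $|M|>k/4$ is at least $\frac12e^4e^{\theta(|M|-k/4)}$. Thus $Y_n>2n/k+ak$ implies $Z_n\ge\frac12e^{4+16a}$. Ville's inequality gives the third claim. □

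Call a vote *wrong* if its set excludes $f^*$. The test deciding a wrong vote has $|M|\ge k$. Suppose that $V$ votes have been cast, of which $V'$ are wrong. No vote increases the total weight, so $(3/2)^{V-V'}2^{-V'}\le|\mathcal H|$. Therefore
$$V\le3(\ln|\mathcal H|+V'). \tag{3}$$

**Step 2.** We show that a pass compares $\rho$ with $\rho^*$ at a small cost in regret.

**Lemma 3.** *Let $Q\ge k^2\mathcal E_k$, $\rho\in[0,1/\lambda]$ and $\eta\ge1350/(\lambda^2k)$. Then $\mathrm{Pass}(k,\rho,Q)$ has the following properties.*

1. *Its expected sum of gaps is at most $\eta Q/10+2Q(\rho^*-\rho)_+$.*
2. *If $\rho\ge\rho^*+\eta$, it succeeds with probability at most $1/10$.*
3. *If $\rho\le\rho^*-\eta$ or $\rho=0$, it succeeds with probability at least $9/10$.*

*Proof.* We first count the hypotheses. For $f\in\mathcal H$, let $S_f$ consist of the minimal elements of the sets $f^{-1}(1),\dots,f^{-1}(k)$. Then $f$ is strictly increasing on $S_f$, so $S_f$ is a $k$–family. Moreover,
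$$f(x)=\max\{f(y):y\in S_f,\ y\preceq x\},\qquad\text{where }\max\emptyset=0.$$
On each long chain $\Gamma$, the restriction of $f$ to $S_f\cap\Gamma$ is determined by its set of values, for which there are at most $2^k$ choices. By (2), $|\mathcal H|\le|\mathcal F_k|\,2^{w_k}$, and so $\ln|\mathcal H|\le2\mathcal E_k$.

The total cost $K$ of the pass is at most $Q+1\le2Q$. Its expected number of pulls is therefore at most $2Q/\lambda$. Each pull increases the sum of $M^2$ over all tests by at most $1/4$ in conditional expectation. Hence $\mathbb EV'\le Q/(2\lambda k^2)$. Together with (3) and $w_k\le\frac32\mathcal E_k$, this gives
$$\mathbb EV+w_k\le\frac{9Q}{\lambda k^2}.$$

Every final account is at least $-1/\lambda$. Summing the accounts and using optional stopping,
$$\mathbb E\sum\Delta(x_t)+(\rho-\rho^*)\,\mathbb EK=\mathbb E\sum(\rho c_t-r_t)\le\frac{15k}\lambda(\mathbb EV+w_k)\le\frac{\eta Q}{10}.$$
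The first claim follows. If $\rho\ge\rho^*+\eta$, then $\mathbb EK\le Q/10$, and Markov's inequality gives the second.

If $\rho=0$, no scout is ever dismissed. Suppose that $\rho\le\rho^*-\eta$, and let $x^*$ be an optimal arm. Consider the scout on its chain with $|g(x^*)-u|\le1/(2k)$, or its trivial scout if the chain is not long. The pass can fail only if this scout is dismissed.

By Lemma 2 with $a=0$ and by (1), with probability at least $1-2e^{-4}$ its first $n$ pulls satisfy, for all $n$,
$$\sum\Delta(x_t)\le\frac2\lambda\Big(6k(v+1)+\frac{56n}{k}+\frac n{2k}\Big).$$
For a trivial scout the left side is zero.

The variable $r_t-\rho c_t$ has conditional mean at least $\lambda\eta-\Delta(x_t)$ and range at most $2/\lambda$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-8}$ its partial sums never fall below the sums of the conditional means by more than $\frac2\lambda(k+n/k)$. On both events, the account is always at least
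$$n\Big(\lambda\eta-\frac{115}{\lambda k}\Big)\ge0.$$
Since $2e^{-4}+e^{-8}<1/10$, the third claim follows. □

**Step 3.** In Algorithm 1 we have $k^2\mathcal E_k<B$ and $k_i\le\min\{k,2(3/4)^ik\}$. Thus Lemma 3 applies in stage $i$ with $\eta_i$, and in the final loop with $\eta_0=\eta$.

Let $e_i=|\hat\rho-\rho^*|$ before stage $i$, and let $e_0$ be the final error. We have $e_J\le1/\lambda\le\eta_J$. Say that stage $i$ *errs* if $e_i\ge\eta_i$ and the majority points away from $\rho^*$. By Lemma 3 and Chernoff's bound, this has probability at most $0.6^{2i+1}$. Since $2\eta_{i-1}=\frac32\eta_i$, in all cases
$$(e_{i-1}-2\eta_{i-1})_+\le(e_i-2\eta_i)_++\eta_i\,\mathbf 1\{\text{stage }i\text{ errs}\}.$$
As $\sum_{i\ge1}0.6^{2i+1}\eta_i\le\eta$, we get $\mathbb Ee_i\le3\eta_i$ for all $i\ge0$. The expected sum of gaps in the first loop is therefore at most
$$\sum_{i\ge1}(2i+1)\,7\eta_iQ_i=28\,\eta B\sum_{i\ge1}(2i+1)(3/4)^i=O(\eta B).$$

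Now condition on $e_0$. In the final loop, every pass with $j\ge e_0/\eta+1$ succeeds with probability at least $9/10$. So the expected number of passes is at most $e_0/\eta+4$. The first target below $\rho^*$ is within $e_0+\eta$ of it. Each later target is lower by at most a further $\eta$, and its pass succeeds with probability at least $9/10$. The expected sum of $(\rho^*-\rho)_+$ over these passes is thus $O(e_0+\eta)$.

By Lemma 3 and $\mathbb Ee_0\le3\eta$, the final loop also contributes $O(\eta B)$. Lemma 1 and $k\ge\kappa/2$ prove the upper bound.

**Step 4.** For the lower bound, we show that a good policy must examine each possible location of a hidden optimum. It therefore learns a constant fraction of the information needed to describe those locations.

**Lemma 4.** *Let $\varepsilon\le1/4$ and $\varepsilon^2B\ge1000$. Let $\mathcal S$ be a finite nonempty collection of finite sets of arms. Suppose that functions $\phi_S:\mathcal A\to[\frac14,\frac12]$ satisfy $|\phi_S-\phi_{S'}|\le\varepsilon$ for all $S,S'\in\mathcal S$. Let $I_S$ be the instance with independent Bernoulli reward and cost, both of mean $\phi_S$. For $x\in S$, obtain $I_{S,x}$ by raising the mean reward of $x$ by $\varepsilon$.*

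*If a policy has regret at most $\varepsilon B/200$ on every $I_{S,x}$, then*
$$\max_{S\in\mathcal S}|S|\le150\,\varepsilon^2B,\qquad\ln|\mathcal S|\le350\,\varepsilon^2B .$$

*Proof.* We use the bound $\mathrm{kl}(p,q)\le6(p-q)^2$ for Bernoulli means in $[\frac14,\frac34]$. The first $n=\lfloor B\rfloor$ rounds are always played. Let $N_x$ count the pulls of $x$ in these rounds, and define
$$n_0=\Big\lceil\frac1{100\varepsilon^2}\Big\rceil\le\frac n2,\qquad L=\{x:N_x\ge n_0\}.$$
Then $|L|\le100\varepsilon^2B$.

In $I_{S,x}$ we have $\rho^*\le2$, and every arm other than $x$ has gap at least $\varepsilon/2$. Lemma 1 gives $\frac\varepsilon2\mathbb E[n-N_x]\le\varepsilon B/200+3\le\varepsilon n/50$. By Markov's inequality, $x\in L$ with probability at least $0.92$.

The event $x\in L$ depends on at most $n_0-1$ observations of $x$. By Pinsker's inequality, its probabilities under $I_{S,x}$ and $I_S$ differ by at most $\sqrt{0.03}$. Hence
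$$\mathbb P_{I_S}(x\in L)\ge2/3\qquad\text{for all }x\in S. \tag{4}$$
Summing over $x\in S$ proves the first bound.

Now draw $S$ uniformly from $\mathcal S$ and run the policy on $I_S$. The laws of the first $n$ rounds under any two such instances have divergence at most $12\varepsilon^2B$. Writing $H$ for entropy, it follows that
$$H(S\mid L)\ge H(S)-12\varepsilon^2B .$$

Enumerate the arms of $\bigcup\mathcal S$ as $y_1,y_2,\dots$. Put $\xi_j=\mathbf 1\{y_j\in S\}$ and $p_j=\mathbb P(\xi_j=1\mid\xi_1,\dots,\xi_{j-1})$. Given $L$, predict $\xi_j=1$ with probability $1/2$ if $y_j\in L$, and with probability $p_j$ otherwise. The expected logarithmic loss of this predictor bounds the conditional entropy:
$$H(S\mid L)\le\mathbb E|L|\ln2+\mathbb E\sum_j\mathbf 1\{y_j\notin L\}\,\xi_j\ln\frac1{p_j}+\mathbb E\sum_j(1-\xi_j)\ln\frac1{1-p_j}.$$

The first term is at most $70\varepsilon^2B$. Since $p_j$ is a function of $S$, inequality (4) and the chain rule bound the second term by $H(S)/3$. Since $(1-p)\ln\frac1{1-p}\le p$, the third is at most $\mathbb E|S|\le150\varepsilon^2B$. Therefore $\frac23H(S)\le232\varepsilon^2B$, which proves the second bound. □

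**Step 5.** It remains to find many $k$–families whose instances are uniformly close. Let $k=3\kappa$ and $\varepsilon=1/(8k)$, so that $k^2\mathcal E_k\ge9B$. If $\mathcal A$ is infinite, count only the families inside a fixed finite subset of at least $e^B$ arms. The same inequality then holds.

For a finite set $S$, let $h_S(y)$ be the largest size of a chain in $S$ lying strictly below $y$. For $S\in\mathcal F_{2k}$, put $\phi_S=\frac14+\varepsilon h_S$. The function $h_S$ is nondecreasing, and $h_S(y)\ge h_S(x)+1$ whenever $x\in S$ and $x\prec y$. So every $I_{S,x}$ is monotone.

The *height* of $x\in S$ is $h_S(x)+1$. The elements of even height form a $k$–family $S^{\rm ev}$, and
$$h_{S^{\rm ev}}=\lfloor h_S/2\rfloor .$$
Indeed, a longest chain of $S$ below $y$ has heights $1,\dots,h_S(y)$, and any chain below $y$ has distinct heights in this range. By the pigeonhole principle, some $\mathcal S\subseteq\mathcal F_{2k}$ of size at least $|\mathcal F_{2k}|/|\mathcal F_k|$ has a common $S^{\rm ev}$. Its functions $\phi_S$ differ by at most $\varepsilon$.

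The union of two $k$–families is a $2k$–family, and each union arises from at most $3^{w_{2k}}$ pairs. Thus $|\mathcal F_k|^2\le3^{w_{2k}}|\mathcal F_{2k}|$, which gives
$$\mathcal E_k\le\ln|\mathcal S|+w_{2k}\ln3. \tag{5}$$

Suppose that $\varepsilon^2B\ge1000$ and that some policy has regret at most $\varepsilon B/200$ on all monotone instances. Apply Lemma 4 to $\mathcal S$, and also to a collection consisting of one largest $2k$–family. Then (5) gives $\mathcal E_k\le515\varepsilon^2B<9B/k^2$, a contradiction. Hence $\mathcal M(\mathcal A,B)\ge B/(4800\kappa)$.

If instead $\varepsilon^2B<1000$, then $B/\kappa<760\sqrt B$, and a two-point argument suffices. Take a nonempty proper upward-closed set $U$, and let $\delta=1/(20\sqrt B)$. Consider independent Bernoulli outcomes with $\mu_c=\frac14+\delta\mathbf 1_U$, and with either $\mu_r=\frac14$ or $\mu_r=\frac14+2\delta\mathbf 1_U$. Every arm has gap at least $\delta/2$ in one of these two instances. Their laws over $\lfloor B\rfloor$ rounds are within total variation $\sqrt{0.03}$. By Lemma 1, one of them forces regret at least $\sqrt B/200-3$. This concludes the proof of Theorem 1. □

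## 4 Continuous action spaces

By Theorem 1, monotonicity alone gives linear minimax regret on every infinite space. Some limit on the resolution is therefore necessary. On a line, it matters only through its logarithm.

**Corollary 1.** *For $N\ge2$ totally ordered arms, fixed $\lambda$ and $B\ge B_0$,*
$$\mathcal M\asymp\begin{cases}\sqrt{NB},&N\le B^{1/3},\\[2pt] \min\big\{B,\ B^{2/3}\ln^{1/3}(1+N/B^{1/3})\big\},&N>B^{1/3}.\end{cases}$$

*Proof.* Here $\mathcal E_k=\ln\sum_{j\le k}\binom Nj\asymp k\ln(1+N/k)$. Solve for $\kappa$ and apply Theorem 1. □

### 4.1 Hölder instances

Order $[0,1]^d$ coordinatewise. Call an instance $\alpha$–Hölder if both mean functions satisfy $|\mu(x)-\mu(y)|\le\|x-y\|_\infty^\alpha$.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $d$ and $\lambda$, and let $D=1+(d-1)/\alpha$. As $B\to\infty$, the minimax regret over monotone $\alpha$–Hölder instances is*
$$\Theta\big(B^{2/3}\ln^{1/3}B\big)\ \text{ if }d=1,\qquad\Theta\big(B^{\frac{D+1}{D+2}}\big)\ \text{ if }d\ge2 .$$

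*Proof.* Restricting play to the grid $G=\{0,1/N,\dots,1\}^d$ lowers the optimal ratio by at most $2N^{-\alpha}/\lambda^2$. For $d=1$, take $N=\lceil B^{1/\alpha}\rceil$ and apply Corollary 1 and Lemma 1.

For $d\ge2$, a downward-closed subset of $G$ is described by one lattice path in each of $(N+1)^{d-2}$ planar slices. So $G$ has at most $4^{(N+1)^{d-1}}$ antichains. A $k$–family is a union of $k$ antichains, whence $\mathcal E_k\le k(N+1)^{d-1}\ln4$. Take $N=\lceil k^{1/\alpha}\rceil$, with $k$ a small constant multiple of $B^{1/(D+2)}$. Then $\kappa>k$, and Theorem 1 gives regret $O(B/k)$.

For the lower bound, let $q=\lfloor k^{1/\alpha-1}\rfloor$, $N=kq$ and $\varepsilon=a/k$, where $a>0$ is small and depends only on $d$. We apply Lemma 4 on $G$ to the following collections.

- If $d=1$, form $k$ consecutive blocks of $q$ grid points. Let $\mathcal S$ contain the sets with one point in each block, and put $\phi_S(y)=\frac14+\varepsilon|\{x\in S:x<y\}|$. Then $\ln|\mathcal S|=k\ln q$.
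- If $d\ge2$, let $\mathcal S$ consist of the single set $S=\{y\in G:k\sum_iy_i\in\mathbb Z\}$, and put $\phi_S(y)=\frac14+\varepsilon\lceil k\sum_iy_i\rceil$. Then $|S|\ge kN^{d-1}$.

All the instances $I_{S,x}$ are monotone. Let $k$ be a large constant multiple of $(B/\ln B)^{1/3}$ in the first case, and of $B^{1/(D+2)}$ in the second. For large $B$ we have $\varepsilon^2B\ge1000$, while the conclusion of Lemma 4 fails. So every grid policy has regret greater than $\varepsilon B/200$ on some $I_{S,x}$.

Extend each instance to the cube by rounding the coordinates of the chosen arm to adjacent grid values, independently and without bias. This preserves monotonicity. Any policy on the cube can be simulated on the grid with no larger regret.

On the grid, the means at two points at distance $\delta$ differ by at most $\varepsilon(3+dk\delta)$. After the extension, they differ by $O_d(\varepsilon\min\{N\delta,1\}+\varepsilon k\delta)$. Since $N^\alpha\le k$, this is $O_d(a\delta^\alpha)$. The extended instances are therefore $\alpha$–Hölder for small $a$. □

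### 4.2 Zooming on the signal

On $\mathcal A=[0,1]$, scouts also give an instance-dependent bound. Say that an instance has *signal dimension* $\zeta\in[0,1]$ with multiplier $\gamma\ge1$ if, for every $\delta\in(0,1]$, the set $\{g(x):\Delta(x)\le\delta\}$ can be covered by $\gamma\delta^{-\zeta}$ intervals of length $\delta$. Every instance satisfies this with $\zeta=1$ and $\gamma=2$.

**Theorem 3.** *Let $X\subset[0,1]$ have $N\ge2$ points, and let $B\ge2$. There is a policy, depending only on $X$, $B$ and $\lambda$, with the following property. On every monotone instance with signal dimension $\zeta$ and multiplier $\gamma$ in which some $x^\circ\in X$ has $\Delta(x^\circ)\le B^{-1/2}$,*
$$\mathcal R(B)=O_\lambda\Big((\gamma\ln(NB))^{\frac1{\zeta+2}}\,B^{\frac{\zeta+1}{\zeta+2}}\Big).$$

*Proof.* Put $T=\lceil4B/\lambda^2\rceil$ and $\Lambda=\lceil\ln(NT)\rceil$. The policy works in stages $k=1,2,4,\dots$. It keeps a set of active dyadic intervals of signal values, of length $1/k$, starting from $[0,1]$.

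For each active interval, it runs a scout on $X$ at scale $k$, with the midpoint as its level. This scout has no account, and has its own initially uniform weights on the $N+1$ cuts. It runs for $\Lambda k^2$ pulls, but is discarded if it needs more than $60\Lambda$ tests.

A scout that finishes computes $\hat\rho=\hat r/\max\{\lambda,\hat c\}$ from its average reward and cost. It *survives* if $\hat\rho$ is within $400/(\lambda^2k)$ of the largest such value in its stage. Both halves of each surviving interval are active in the next stage. If no scout finishes, the policy plays arbitrarily.

Hoeffding's inequality gives $\mathbb P(\tau>t)\le e^{-\lambda^2t/2}$ for $t\ge T$. By Lemma 1, it suffices to bound the gaps over the first $T$ rounds, in which at most $T$ scouts start. By Lemma 2 with $a=\Lambda$ and Hoeffding's inequality, the following hold for all these scouts with probability at least $1-5/T$:

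- $Y_n\le3\Lambda k$ throughout the run;
- if the scout finishes, $\hat r$ and $\hat c$ are within $1/k$ of the averages $\bar r$ and $\bar c$ of the means of its pulls.

The complementary event contributes $O(1/\lambda)$, so we assume these bounds. By Lemma 2, every scout satisfies
$$\sum|g(x_t)-u|\le183\,\Lambda k. \tag{6}$$
A scout that finishes with average gap $\bar\Delta$ also satisfies
$$|\hat\rho-\bar r/\bar c|\le\frac2{\lambda^2k},\qquad\bar\Delta\le\rho^*-\bar r/\bar c\le\bar\Delta/\lambda. \tag{7}$$

Consider a stage completed within $T$ rounds, and suppose that an active interval contains $g(x^\circ)$. Each wrong vote contributes at least $3k/4$ to $Y_n$. So the scout of this interval casts at most $4\Lambda$ wrong votes, and at most $15\Lambda$ votes by (3). By Lemma 2 it begins at most $58\Lambda$ tests, and therefore finishes.

It follows that $k\le\sqrt T$ and $\Delta(x^\circ)\le3/(\lambda k)$. By (1) and (6), this scout has $\bar\Delta\le370/(\lambda k)$. By (7), its estimate is at least $\rho^*-372/(\lambda^2k)$, while no estimate exceeds $\rho^*+2/(\lambda^2k)$. So it survives. By induction, this holds in every such stage.

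Every survivor consequently has $\bar\Delta\le774/(\lambda^2k)$. By (6), it has pulled an arm $y$ with
$$\Delta(y)+|g(y)-u|\le\frac{1000}{\lambda^2k}. \tag{8}$$
The levels are $1/k$ apart, so the number $m_k$ of survivors is $O_\lambda(\gamma k^\zeta)$. We also have $m_k\Lambda k^2\le T$.

By (1), (6) and (8), each of the $2m_k$ scouts of the next stage has total gap $O_\lambda(\Lambda k)$. The sum of all gaps is therefore
$$O_\lambda\Big(\min\{\Lambda,T\}+\sum_{k=1,2,4,\dots}\min\{\gamma\Lambda k^{\zeta+1},\,T/k\}\Big)=O_\lambda\Big((\gamma\Lambda)^{\frac1{\zeta+2}}T^{\frac{\zeta+1}{\zeta+2}}\Big).\qquad\square$$

For example, take $\lceil B^{\ln B}\rceil$ equally spaced points. The grid need not be stored, since each scout's weights are piecewise constant with $O(\Lambda)$ pieces. The condition on $x^\circ$ holds for all large $B$ whenever the ratio is Hölder on one side of an optimal arm, with any exponent and constant. A single policy then has regret $\tilde O(B^{2/3})$ on each such instance, whatever jumps occur elsewhere. For step curves with $m$ steps, each containing a grid point, its regret is $\tilde O(\sqrt{mB})$.

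The proof uses only (1) and an observed signal with nondecreasing mean. For the possibly non-monotone Lipschitz instances of [18], the signal $s_t=x_t$ satisfies (1) with $L_r+L_c$ in place of $2$, where $L_r$ and $L_c$ are the Lipschitz constants. The signal dimension is then the Zooming dimension. After rescaling the survival threshold, Theorem 3 recovers the rate of B–Zoom.

## 5 Conclusions and future works

Observing reward and cost separately allows an order on the arms to replace a metric. The resulting minimax regret is determined, up to constants, by the number of $k$–families of that order. On a line, the Lipschitz exponent persists at any polynomial resolution, and no smoothness parameter needs to be known.

Three questions remain open. Our upper and lower bounds do not match in their dependence on $\lambda$. On general orders, B–Scout maintains exponentially many weights, and we do not know an efficient implementation with the same guarantee. Finally, it would be interesting to obtain an equally sharp characterization when each pull consumes several resources.
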